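\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Byzantine-Robust Agnostic Federated Learning via\\ Worker Retirement and Gradient Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agnostic federated learning (AFL) gives the most weight to the workers that report the largest losses, so one dishonest worker can take over training. A defense must disregard some complaints, and some of those will be true. We ask how many honest workers AFL has to give up for each liar.
With $f$ Byzantine workers and $L$-smooth, $G$-Lipschitz nonconvex losses, we seek an $\eps$-stationary point of the worst-case objective of all but $k$ honest workers. For initial gap $\Delta_\Phi$ and failure probability $\beta$, we show that $k=\Theta(f\min\{G/(\beta\eps),L\Delta_\Phi/\eps^2\})$ is necessary and sufficient. The upper bound is attained by \textsc{AFL-Ret} and a deterministic variant, which retire workers that block progress. Both use $O(L\Delta_\Phi/\eps^2)$ synchronization rounds, regardless of the numbers of workers and liars.
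For convex losses, we ask that all but $k$ honest workers come within $\eps$ of the honest minimax value. Here $k=f$ is possible, but it requires exponential communication. For $2f\le k\lesssim f/\eps$, we show that the communication complexity is $\exp(\widetilde\Theta(\min\{f,(f/(k\eps))^2\}))$, up to polynomial factors. The upper bound is attained by \textsc{AFL-Rev}, which makes progress by reversing a liar's gradient. The lower bound is unconditional and holds for all randomized protocols.
\end{abstract}

\section{Introduction}
In federated learning (FL), $m$ workers train one model on data that they keep to themselves. A model with a small average loss can still serve some workers badly. Agnostic FL (AFL)~\citep{mohri} therefore solves
\begin{equation}\label{eq:afl}
\min_{w\in\R^d}\max_{q\in\Delta_m}\sum_{i=1}^m q_iR_i(w),
\end{equation}
where $R_i$ is the expected loss of worker $i$ and $\Delta_m$ is the probability simplex. For smooth nonconvex losses, \citet{bai} recently proposed \textsc{AFL-BR} and its compressed version \textsc{AFL-Com}. After $O((\log m)^2\eps^{-8})$ synchronization rounds, a random iterate of these methods is $\eps$-stationary in expectation, as measured by the Moreau envelope of the worst loss.

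These methods compute the dual weights from scalar losses that the workers report about themselves. The scalars are cheap to send, but the server cannot check them. A worker that reports a huge loss receives almost all the weight in every round that does not follow a restart. A server that ignores such reports will sometimes ignore an honest worker that is badly served. This suggests the following question.
\begin{center}
\emph{How many honest workers must communication-efficient AFL give up for each liar?}
\end{center}
Existing results do not answer it, for two reasons:
\begin{enumerate}
\item The theory of Byzantine-robust FL mostly concerns the average loss, with guarantees that degrade as honest workers become more heterogeneous~\citep{karimireddy,allouah}. It gives no guarantee for the worst loss.
\item For the worst loss, \citet{liu} minimize the $(f+1)$-th largest of the submitted cost functions. This is a global optimization problem, and it is nonconvex even for convex losses. Its solution need not be stationary for any set of honest workers, and we know of no lower bound on the communication needed to match its guarantee.
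\end{enumerate}

In this work, we answer the question for both nonconvex and convex losses. For nonconvex losses, we keep the criterion of \citet{bai} and apply it to all but $k$ of the honest workers. Our algorithm \textsc{AFL-Ret} maintains a decreasing upper bound on the losses of the honest workers still participating. A liar can block a step, but cannot raise this bound. Whenever the server is blocked, it charges the workers according to the dual weights and retires those that have used up a unit budget. The liars can then carry only a small share of the weight at a random blocked iterate, and $k=O(fG/\eps)$ suffices in expectation. A deterministic variant succeeds with $k=O(fL\Delta_\Phi/\eps^2)$. We prove that the better of the two is optimal at every confidence level. In particular, the cost of failure probability $\beta$ grows as $1/\beta$, rather than $\log(1/\beta)$, until it meets the deterministic bound.

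For convex losses, one can instead compare each honest worker's loss with the honest minimax value. The scale $k\approx f/\eps$ appears again, now as a threshold for communication. Above it, $O(\eps^{-2})$ rounds suffice. Below it, our algorithm \textsc{AFL-Rev} uses the fact that a lie large enough to spoil an averaged gradient is a very good direction once reversed. Only a few reversals are ever needed, so the server can search over them. A reduction from set disjointness shows that the exponent of this search is optimal up to a logarithmic factor.

\begin{table}[t]
\centering
\caption{\textbf{AFL with $f$ Byzantine workers.} Here $k$ is the number of honest workers given up and $\nu=\min\{f,(f/(k\eps))^2\}$. Smoothness, Lipschitz, gap and diameter parameters are treated as constants.}
\label{tab:summary}
\scriptsize
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Guarantee} & $k$ & \textbf{Communication}\\
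\midrule
\textsc{AFL-BR} \citep{bai} & stationary in expectation & requires $f=0$ & $O((\log m)^2\eps^{-8})$ rounds\\
\textsc{AFL-Ret} (Theorem~\ref{thm:ret}) & stationary in expectation & $O(f/\eps)$ & $O(\eps^{-2})$ rounds\\
\textsc{AFL-Ret} (Theorem~\ref{thm:ret}) & stationary w.p.\ $1-\beta$ & $O(f/(\beta\eps))$ & $O(\eps^{-2})$ rounds\\
\textsc{AFL-Ret+} (Theorem~\ref{thm:sure}) & stationary & $O(f/\eps^2)$ & $O(\eps^{-2})$ rounds\\
Lower bound (Theorem~\ref{thm:lower}) & stationary w.p.\ $1-\beta$ & $\Omega(f\min\{(\beta\eps)^{-1},\eps^{-2}\})$ & unlimited\\
\midrule
\citet{liu}, exact rule & minimax value & $f$ & entire cost functions\\
\textsc{AFL-Rev} (Theorem~\ref{thm:rev}) & minimax value $+\,\eps$, convex & any $k\ge2f$ & $(k/\eps)^{O(1+\nu)}$ rounds\\
Lower bound (Theorem~\ref{thm:comm}) & minimax value $+\,\eps$, convex & $f\le k\lesssim f/\eps$ & $2^{\Omega(\nu)}$ bits\\
\bottomrule
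\end{tabular}
\end{table}

Table~\ref{tab:summary} lists the guarantees. We make the following contributions:
\begin{enumerate}
\item We propose \textsc{AFL-Ret} and \textsc{AFL-Ret+}. To our knowledge, they are the first methods with stationarity guarantees for the worst honest loss in the presence of Byzantine workers. They assume no similarity between honest workers beyond bounded gradients.
\item We prove a matching lower bound. The best stationarity achievable with probability $1-\beta$ is $\Theta(\min\{G,\ Gf/(\beta k),\ \sqrt{L\Delta_\Phi f/k}\})$.
\item For convex losses, we determine the trade-off between $k$ and communication up to a logarithmic factor in the exponent. In particular, the guarantee of \citet{liu} cannot be matched with polynomial communication, even for smooth convex losses.
\end{enumerate}

\section{Related Work}
\subsection{Agnostic and Byzantine-Robust Federated Learning}
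Nonconvex AFL with honest workers is studied by \citet{deng} and \citet{bai}. Problem~(\ref{eq:afl}) is also a convex function composed with a smooth map, so prox-linear methods solve it in $O(\eps^{-2})$ iterations with exact oracles~\citep{dp} or large minibatches~\citep{zx}. Our model update is a prox-linear step, and our round complexity is inherited from these methods. What we add is the treatment of liars.

For Byzantine FL with the average loss, \citet{karimireddy} and \citet{allouah} give tight error floors under heterogeneity. The conflict between fairness and robustness is documented by \citet{ditto} and \citet{doro}, and \citet{malkani} examines how robust aggregation affects the worst honest participant. The closest work is that of \citet{liu}, who introduce Byzantine min-max optimization. They prove value bounds for the $(f+1)$-th largest rule and for an approximate version of it. We treat the number of honest workers given up as a resource, and determine how it trades against stationarity, confidence and communication.

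\subsection{Learning with Corrupted Examples}
Several of our ideas have precedents in classification. Smooth boosting limits the influence of corrupted examples by limiting their weights~\citep{servedio}. The distributed boosting method of \citet{filmus} repeatedly removes a small set of examples that blocks progress. Our retirement rules are related to both.

For halfspaces with margin $\eps$, an $\alpha$-approximation to the best margin error can be found in time $\exp(\widetilde O((\alpha\eps)^{-2}))$, improperly~\citep{birnbaum} and properly~\citep{dkm}. The proper learner guesses a few examples to correct a corrupted average. \textsc{AFL-Rev} carries this idea and this exponent over to convex losses and interactive liars, with $\alpha\approx k/f$. The lower bounds we know for that learning problem rest on complexity assumptions~\citep{dkm} or restrict the class of algorithms~\citep{dls}. Set disjointness has been used for lower bounds in distributed learning by \citet{kane}. We combine it with a list-recoverable code to obtain a bound for the whole range of $\alpha$.

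\section{Optimal Guarantees for Nonconvex AFL}
\subsection{Problem Setup}
An unknown set $F\subseteq[m]$ of at most $f$ workers is Byzantine, and $H=[m]\setminus F$ is honest. Byzantine workers may collude and send arbitrary messages. They know all objectives and the entire history, but not the server's future coin flips. Throughout, $1\le f\le k<m-f$, and $\|\cdot\|$ is the Euclidean norm. For nonempty $S\subseteq H$, define
\[
\Phi^S(w)=\max_{i\in S}R_i(w),\qquad
\Phi^S_{1/(2L)}(w)=\min_{y\in\R^d}\big\{\Phi^S(y)+L\|y-w\|^2\big\}.
\]

\begin{definition}[Stationarity up to $k$ workers]
A set $S\subseteq H$ is \emph{admissible} if $|H\setminus S|\le k$. We measure stationarity by
\[
\gamma_k(w)=\min_{S\ \mathrm{admissible}}\big\|\nabla\Phi^S_{1/(2L)}(w)\big\|.
\]
\end{definition}
With no liars and no exclusions, this is the criterion of \citet{bai}. It involves only the objectives of honest workers. Our algorithms name the workers they exclude, whereas our lower bound allows $S$ to be chosen in hindsight.

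\begin{assumption}\label{ass:smooth}
For $i\in H$, the function $R_i$ is $L$-smooth and $\|\nabla R_i(w)\|\le G$ for all $w$.
\end{assumption}
\begin{assumption}\label{ass:gap}
The initial point $w_1$ satisfies $\Phi^H(w_1)-\inf_w\Phi^S(w)\le\Delta_\Phi$ for every admissible $S$.
\end{assumption}
For nonnegative losses, Assumption~\ref{ass:gap} holds with $\Delta_\Phi=\Phi^H(w_1)$.

In a synchronization round, the server broadcasts a point $w$ and each worker returns a report $(\ell_i,g_i)\in\R\times\R^d$. Missing or malformed reports are replaced by zero.
\begin{definition}[Accurate reports]
The reports are \emph{$(a,b)$-accurate} if $|\ell_i-R_i(w)|\le a$ and $\|g_i-\nabla R_i(w)\|\le b$ for every honest worker in every round.
\end{definition}

\noindent\textbf{Stochastic oracles.}
\citet{bai} assume $\sigma_q$-sub-Gaussian sample losses and sample gradients of variance at most $\sigma_w^2$. Under these assumptions, a minibatch of size $O((1+\sigma_q^2/a^2+\sigma_w^2/b^2)\log(mT/p))$ makes $T$ rounds $(a,b)$-accurate with probability $1-p$. One uses the sample mean for losses and the geometric median of means for gradients~\citep{minsker}. We therefore state our upper bounds for accurate reports. If the algorithms are cut off at their round bounds, sampling adds $p$ to the failure probability and at most $Gp$ to $\E[\gamma_k]$.

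\subsection{\textsc{AFL-Ret}: Retiring Workers by Their Dual Weights}
Fix $\eps>0$ and set $a=\eps^2/(112L)$. The server keeps a set $S$ of active workers and a level $\tau$ that bounds the loss of every active honest worker. From the reports at $w$, it builds the models
\begin{equation}\label{eq:model}
M_i(v)=\min\{\ell_i,\tau\}+\ip{\Pi_G(g_i)}{v}+\frac{5L}{8}\|v\|^2+3a,\qquad i\in S,
\end{equation}
where $\Pi_G$ is the projection onto the ball of radius $G$. For an honest worker, $M_i(v)$ bounds $R_i(w+v)$ from above. The server moves only when a step brings every active model down to $\tau-a$. Each move therefore lowers the level, whatever the liars say.

If there is no such step, the minimax theorem gives a probability vector $q$ on $S$ with
\begin{equation}\label{eq:block}
\min_v\sum_{i\in S}q_iM_i(v)>\tau-a.
\end{equation}
Without liars, these dual weights certify stationarity. With liars, the two truncations in~(\ref{eq:model}) make the certificate degrade only linearly in the Byzantine weight $q(F)=\sum_{i\in F}q_i$. Specifically, Lemma~\ref{lem:cert} shows that $\gamma_k(w)\le\eps+12G\,q(F)$.

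The server does not know $q(F)$, so it cannot tell whether a given certificate is good. It can, however, collect many certificates and limit the total weight that each worker receives across them. This yields Algorithm~\ref{alg:ret}.

\begin{algorithm}[t]
\caption{\textsc{AFL-Ret}}\label{alg:ret}
\begin{algorithmic}[1]
\STATE Collect reports at $w=w_1$ and retire the $f$ workers with the largest $\ell_i$
\STATE Let $S$ be the remaining workers, and set $\tau=a+\max_{i\in S}\ell_i$
\STATE Set $\mathrm{load}_i=0$ for all $i$, and start an empty list
\WHILE{the list has fewer than $k-f$ entries}
\IF{some $v$ satisfies $\max_{i\in S}M_i(v)\le\tau-a$}
\STATE \textbf{Move:} set $w\gets w+v$ and $\tau\gets\tau-a$, and collect new reports
\ELSE
\STATE \textbf{Charge:} find $q$ satisfying~(\ref{eq:block}) and append $w$ to the list
\STATE Set $\mathrm{load}_i\gets\mathrm{load}_i+q_i$ for $i\in S$, and retire from $S$ every $i$ with $\mathrm{load}_i\ge1$
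\ENDIF
\ENDWHILE
\STATE \textbf{Output:} a uniformly random entry $\widehat w$ of the list
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ret}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:gap} hold, the reports are $(a,\sqrt{La})$-accurate, and $k\ge2f$. Then Algorithm~\ref{alg:ret} uses at most $112L\Delta_\Phi/\eps^2+3$ rounds. For every $\beta\in(0,1)$, its output satisfies
\[
\E[\gamma_k(\widehat w)]\le\eps+\frac{48Gf}{k},\qquad
\Pr\Big[\gamma_k(\widehat w)>\eps+\frac{48Gf}{\beta k}\Big]\le\beta.
\]
\end{theorem}

\noindent\textbf{Remark.}
Taking $k=O(fG/\eps)$ gives $2\eps$-stationarity in expectation. A charge needs no communication, so the number of rounds does not depend on $m$, $f$ or $k$. Each iteration solves one convex quadratic program. With stochastic oracles, each worker uses $O(\eps^{-6}\log(m/\eps))$ samples in total.

\subsection{A Deterministic Guarantee}
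The bound of Theorem~\ref{thm:ret} deteriorates as $\beta\to0$. For a guarantee that always holds, the server can stop only when it would remain blocked after removing any $f$ workers.

The resulting algorithm, \textsc{AFL-Ret+}, starts with lines 1 and 2 of Algorithm~\ref{alg:ret}. In each round, it looks for a set $E\subseteq S$ with $|E|\le f$ and a step $v$ such that
\[
\max_{i\in S\setminus E}M_i(v)\le\tau-a.
\]
If they exist, it retires $E$ and moves as in line 6. Otherwise, it outputs the current point.

\begin{theorem}\label{thm:sure}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:gap} hold, the reports are $(a,\sqrt{La})$-accurate, and $k\ge f(112L\Delta_\Phi/\eps^2+4)$. Then \textsc{AFL-Ret+} stops within $112L\Delta_\Phi/\eps^2+3$ rounds at a point $\widehat w$ with $\gamma_k(\widehat w)\le\eps$.
\end{theorem}

\noindent\textbf{Remark.}
The number of workers given up per liar has the same order as the iteration complexity of gradient descent, and does not depend on $G$. The search over $E$ needs no communication, but may require $m^{O(f)}$ quadratic programs at the server.

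\subsection{A Matching Lower Bound}
Both rules may look wasteful, since the first relies on Markov's inequality and the second may discard $f$ workers at every step. Nevertheless, no protocol improves on the better of the two.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $L,G,\Delta_\Phi>0$, $\beta\in(0,1/8]$, $m\ge12k$ and $d\ge9k/f$. For every randomized protocol, there is an instance satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:gap} on which
\[
\Pr\Bigg[\gamma_k(\widehat w)>c\min\bigg\{G,\ \frac{Gf}{\beta k},\ \sqrt{\frac{L\Delta_\Phi f}{k}}\bigg\}\Bigg]>\beta.
\]
This holds even if the losses are convex, the Byzantine workers follow the protocol on fixed objectives, and the server knows all $m$ objectives.
\end{theorem}

In the hard instance, each coordinate carries a ladder of worker groups whose losses differ by constants. For a constant fraction of the coordinates, a nearly stationary point determines the highest rung that is still included. The point therefore fails if any one of those rungs is Byzantine. The Lipschitz constant limits the number of ladders, and the initial gap limits the total number of rungs.

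\begin{corollary}\label{cor:tight}
In the parameter range of Theorem~\ref{thm:lower}, the smallest bound on $\gamma_k(\widehat w)$ that can be guaranteed with probability $1-\beta$ is
\[
\Theta\Big(\min\Big\{G,\ \frac{Gf}{\beta k},\ \sqrt{L\Delta_\Phi f/k}\Big\}\Big).
\]
The smallest bound that can be guaranteed on $\E[\gamma_k(\widehat w)]$ is $\Theta(\min\{Gf/k,\sqrt{L\Delta_\Phi f/k}\})$.
\end{corollary}

\noindent\textbf{Remark.}
When $\eps$ is below a small constant times $\min\{G,\sqrt{L\Delta_\Phi}\}$, solving for $k$ gives $k=\Theta(f\min\{G/(\beta\eps),L\Delta_\Phi/\eps^2\})$. Confidence cannot be amplified by repeating a run and validating the results, because validation would require knowing who is honest.

\section{\textsc{AFL-Rev}: Trading Workers for Communication in Convex AFL}
For convex losses, we can compare with a global benchmark. In this section, the domain $\mathcal W$ is the unit ball and $\eps\in(0,1/2]$. The honest losses are convex, $1$-smooth, $1$-Lipschitz and bounded by $1$ in absolute value on $\mathcal W$. Let $\Phi^*=\min_{w\in\mathcal W}\Phi^H(w)$.

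\begin{definition}
A point $w\in\mathcal W$ is \emph{$(k,\eps)$-optimal} if at most $k$ honest workers have $R_i(w)>\Phi^*+\eps$.
\end{definition}
The benchmark $\Phi^*$ does not improve when workers are excluded, so Theorem~\ref{thm:lower} does not apply. Indeed, a minimizer of the $(f+1)$-th largest objective is $(f,0)$-optimal~\citep{liu}. The issue is how much communication such a guarantee needs. We show that the answer is governed by
\[
\nu=\min\Big\{f,\ \Big(\frac{f}{k\eps}\Big)^2\Big\}.
\]

\subsection{Gradient Reversal and Its Guarantee}
Let $w^*$ minimize $\Phi^H$, and suppose that $k+1$ workers report losses well above $\Phi^*$ at $w$. Every honest one among them has $\ip{g_i}{w-w^*}=\Omega(\eps)$. If their averaged report has the same property, a gradient step reduces $\|w-w^*\|^2$ by $\Omega(\eps^2)$.

Otherwise, at most $f$ liars have cancelled about $k$ honest workers, so some liar $j$ has $\ip{g_j}{w-w^*}\le-\Omega(k\eps/f)$. An \emph{ascent} step along $g_j$ then reduces $\|w-w^*\|^2$ by $\Omega((k\eps/f)^2)$. This can happen only $O((f/(k\eps))^2)$ times. It can also happen only $f$ times if the server ignores $j$ afterwards.

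The server does not know which case holds, so Algorithm~\ref{alg:rev} explores all sequences with few reversals. Its parameters are
\begin{equation}\label{eq:par}
u=\frac{(k+1-f)\eps}{4},\qquad \eta=\frac{u}{k+1},\qquad T=\lfloor\eta^{-2}\rfloor,\qquad s=\min\{f,\lfloor(f/u)^2\rfloor\}.
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{AFL-Rev}}\label{alg:rev}
\begin{algorithmic}[1]
\STATE Start a tree with root $(w,Z)=(0,\emptyset)$ at depth $0$
\FOR{each node $(w,Z)$ of the tree}
\STATE Collect reports at $w$ and replace each $g_i$ by $\Pi_1(g_i)$
\STATE Replace the report of each $i\in Z$ by $(+\infty,0)$
\STATE Let $V$ be the $k+1$ workers with the largest $\ell_i$, and give the node the score $\min_{i\in V}\ell_i$
\IF{the node has depth less than $T$}
\STATE \textbf{Descend:} add the child $\big(\Pi_1(w-\frac{\eta}{k+1}\sum_{i\in V}g_i),\,Z\big)$
\STATE \textbf{Reverse:} if $|Z|<s$, add the child $\big(\Pi_1(w+\frac uf g_j),\,Z\cup\{j\}\big)$ for each $j\in V\setminus Z$
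\ENDIF
\ENDFOR
\STATE \textbf{Output:} the point of a node with the smallest score
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rev}
Suppose the reports are $(\eps/8,\eps/8)$-accurate. For every $k\ge f$, Algorithm~\ref{alg:rev} outputs a $(k,\eps)$-optimal point in at most $(T+1)(1+(k+1)T)^s$ rounds. This is $(k/\eps)^{O(1+\nu)}$ when $k\ge2f$, and at most $64\eps^{-2}+1$ when $k>8f/\eps$.
\end{theorem}

\noindent\textbf{Remark.}
The required accuracy leaves room to round queries and reports to $O(\log(d/\eps))$ bits per entry. Each round then costs $O(md\log(d/\eps))$ bits.

\subsection{A Lower Bound for All Protocols}
We now allow arbitrary interactive protocols, with shared randomness and unlimited local computation. Each worker knows its own objective completely, and all workers must know the final model. The cost is the worst-case total number of bits exchanged.

\begin{theorem}\label{thm:comm}
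There are absolute constants $c,C>0$ with the following property. Let $f\le k\le cf/\eps$, $m\ge Ck$ and $d\ge C\eps^{-2}\log(1/\eps)$. Any protocol that outputs a $(k,\eps)$-optimal point with probability at least $2/3$ on every instance exchanges at least $c\,2^{c\nu}-2$ bits. This holds even if the Byzantine workers follow the protocol on fixed linear objectives.
\end{theorem}

The construction has exponentially many candidate models, each corresponding to a guess about who is lying. Two large groups of honest workers each accept the convex hull of a private set of candidates. These hulls may come close even when the sets are disjoint, but only at diffuse mixtures of candidates. A list-recoverable code ensures that every diffuse mixture hurts too many of the other workers. A protocol must therefore decide whether the two private sets intersect.

\medskip\noindent\textbf{Remark.}
For $k\ge2f$, the exponents in Theorems~\ref{thm:rev} and~\ref{thm:comm} agree up to a factor $O(\log(k/\eps))$. With a budget of $P$ bits and $f$ above a large constant times $\log P$, each liar costs $\Omega(1/(\eps\sqrt{\log P}))$ honest workers. A cost of $O(1/\eps)$ per liar is achievable in $O(\eps^{-2})$ rounds. At the other extreme, any $k=O(f)$ requires $2^{\Omega(\min\{f,\eps^{-2}\})}$ bits.

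\section{Conclusion}
We determined how many honest workers AFL must give up when some workers lie. For nonconvex stationarity, the cost per liar is $\Theta(\min\{G/(\beta\eps),L\Delta_\Phi/\eps^2\})$, and it is attained in $O(L\Delta_\Phi/\eps^2)$ rounds. For the convex minimax value, the cost can be lowered from order $1/\eps$ to a constant, but only with exponential communication. Two questions remain open. One is whether the guarantee of \textsc{AFL-Ret+} can be attained with server computation polynomial in $f$. The other is whether the logarithmic gap between the exponents of Theorems~\ref{thm:rev} and~\ref{thm:comm} can be closed.

\appendix
\section{Nonconvex Analysis}
\subsection{Common Lemmas}
The lemmas are proved in Appendix~\ref{app:lemmas}. Lemmas~\ref{lem:level} and~\ref{lem:cert} apply to both \textsc{AFL-Ret} and \textsc{AFL-Ret+}, under Assumptions~\ref{ass:smooth} and~\ref{ass:gap} and with $(a,\sqrt{La})$-accurate reports.

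\begin{lemma}[Proximal point]\label{lem:prox}
Suppose Assumption~\ref{ass:smooth} holds and $S\subseteq H$ is nonempty. Let $y$ minimize $\Phi^S(\cdot)+L\|\cdot-w\|^2$. Then
\[
\nabla\Phi^S_{1/(2L)}(w)=2L(w-y)\in\operatorname{conv}\{\nabla R_i(y):i\in S,\ R_i(y)=\Phi^S(y)\}.
\]
In particular, this gradient has norm at most $G$. Moreover, $\Phi^S(y)\le\Phi^S(w)-\frac{3L}{2}\|y-w\|^2$.
\end{lemma}

\begin{lemma}[Level invariant]\label{lem:level}
At every iteration, each $i\in S\cap H$ satisfies $R_i(w)\le\tau$ and
\begin{equation}\label{eq:sandwich}
R_i(w+v)\le M_i(v)\le R_i(w+v)+\frac{5L}{4}\|v\|^2+6a\qquad\text{for all }v.
\end{equation}
At any time when at most $k$ workers have been retired, at most $\Delta_\Phi/a+2$ moves have been made.
\end{lemma}

\begin{lemma}[Corrupted certificate]\label{lem:cert}
If at most $k$ workers have been retired and a probability vector $q$ on $S$ satisfies~(\ref{eq:block}), then $\gamma_k(w)\le\eps+12G\,q(F)$.
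\end{lemma}

\subsection{Proof of Theorem~\ref{thm:ret}}
Each charge adds $1$ to the total load, and there are at most $k-f$ charges. Hence at most $k-f$ workers are retired for their load, and at most $k$ are retired in all. By Lemma~\ref{lem:level}, there are at most $\Delta_\Phi/a+2$ moves. The algorithm therefore terminates. It uses one initial round and one round per move, which gives the stated bound.

Let $(w^{(j)},q^{(j)})$, $j\in[k-f]$, be the points and weights at the charges. A worker's load is below $1$ before its last charge, so its final load is below $2$. Thus, whatever the Byzantine workers do,
\[
\frac1{k-f}\sum_{j=1}^{k-f}q^{(j)}(F)\le\frac{2f}{k-f}\le\frac{4f}{k}.
\]
Lemma~\ref{lem:cert} gives $\gamma_k(w^{(j)})\le\eps+12G\,q^{(j)}(F)$ for every $j$. The output index is drawn uniformly after all communication has ended. Averaging over it proves the first claim. Markov's inequality applied to $q^{(j)}(F)$ proves the second. \qed

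\subsection{Proof of Theorem~\ref{thm:sure}}
After $J$ moves, at most $f(J+1)$ workers have been retired. Suppose the algorithm made $J=\lfloor\Delta_\Phi/a\rfloor+3$ moves. At that time, at most $f(\Delta_\Phi/a+4)\le k$ workers would be retired, while $J>\Delta_\Phi/a+2$. This contradicts Lemma~\ref{lem:level}. So the algorithm stops within $\Delta_\Phi/a+3$ rounds, with at most $k$ workers retired.

When it stops, the search fails in particular for $E=S\cap F$. Hence $\min_v\max_{i\in S\cap H}M_i(v)>\tau-a$. The minimax theorem gives a probability vector $q$ on $S\cap H$ satisfying~(\ref{eq:block}). Since $q(F)=0$, Lemma~\ref{lem:cert} gives $\gamma_k(\widehat w)\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Parameters.}
Let
\[
\kappa=\lceil k/f\rceil,\qquad B=\min\{\kappa,\lfloor1/(8\beta)\rfloor\},\qquad n=\lceil4\kappa/B\rceil,\qquad
\eps=\min\bigg\{\frac{G}{26n},\sqrt{\frac{L\Delta_\Phi}{80nB}}\bigg\}.
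\]
Then $4\kappa\le nB\le5\kappa\le10k/f$ and $n+1\le9k/f\le d$. Also,
\[
\frac1n\ge\frac{B}{5\kappa}\ge\frac15\min\Big\{1,\frac{f}{32\beta k}\Big\}.
\]
Therefore $\eps\ge c\min\{G,Gf/(\beta k),\sqrt{L\Delta_\Phi f/k}\}$ for an absolute constant $c>0$. Since $1/(7B)>\beta$, it suffices to force $\gamma_k(\widehat w)>\eps$ with probability at least $1/(7B)$.

\paragraph{The instance.}
We use the coordinates $x_0,\dots,x_n$ and take $w_1=0$. Set $\rho=8n\eps$ and $h=2\rho\eps/L$. Let
\[
\psi(t)=\max_{|p|\le16\eps}\Big\{pt-\frac{p^2}{2L}\Big\},\qquad \Psi(x)=-2\eps x_0+\sum_{j=1}^n\psi(x_j).
\]
The Huber function $\psi$ is convex, nonnegative and $L$-smooth, with $|\psi'|\le16\eps$. For each $(j,b)\in[n]\times[B]$, a group of $f$ workers holds
\[
R_{j,b}(x)=\rho x_j+bh+\Psi(x).
\]
The remaining $m-nBf\ge k+1$ workers are \emph{anchors} and hold $R_0(x)=\rho x_0+\Psi(x)$.

One group $(j,b)$, chosen uniformly at random, is Byzantine. It follows the protocol on its objective, so the output $\widehat w$ is independent of this choice.

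\paragraph{The assumptions hold.}
All objectives are convex and $L$-smooth. Their gradients have norm at most $\rho+2\eps+16\eps\sqrt n\le26n\eps\le G$.

An admissible set $S$ contains an anchor, and at most $k/f+1\le2\kappa$ groups are entirely absent from it. Since $2\kappa/B\le n/2$, at least $n/2$ coordinates $j\ge1$ have a worker in $S$. Put weight $\pi_0=2\eps/\rho$ on an anchor. Spread the remaining weight evenly over one worker from each of those coordinates, and let $\pi_j$ be the weight on coordinate $j$. Then $\rho\pi_j\le16\eps$, so the definition of $\psi$ gives
\[
\Phi^S(x)\ge\sum_{j=1}^n\big(\rho\pi_jx_j+\psi(x_j)\big)\ge-\sum_{j=1}^n\frac{(\rho\pi_j)^2}{2L}\ge-\frac{64n\eps^2}{L}.
\]
Also, $\Phi^H(0)\le Bh=16nB\eps^2/L$. The gap is thus at most $80nB\eps^2/L\le\Delta_\Phi$.

\paragraph{Structure of stationary points.}
Suppose $\gamma_k(w)\le\eps$ for some choice of the Byzantine group. Let $S$ be a witnessing set and $y$ its proximal point. By Lemma~\ref{lem:prox}, $\|w-y\|\le\eps/(2L)$, and some convex combination of the gradients of the maximizers at $y$ has norm at most $\eps$. Let $\pi_0$ now be the weight that this combination puts on anchors, and $\pi_j$ the weight it puts on the groups $(j,\cdot)$. Reading off the coordinates gives
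\begin{equation}\label{eq:coord}
|\rho\pi_0-2\eps|\le\eps,\qquad |\rho\pi_j+\psi'(y_j)|\le\eps\quad\text{for }j\in[n].
\end{equation}
In particular $\pi_0>0$, so an anchor is a maximizer. If $-\psi'(y_j)>\eps$, then also $\pi_j>0$. In that case some honest group $(j,b)$ ties with the anchor:
\begin{equation}\label{eq:tie}
bh=\rho(y_0-y_j).
\end{equation}
Call $j$ \emph{heavy} if $-\psi'(y_j)>2\eps$, and let $r$ be the number of heavy coordinates. By~(\ref{eq:coord}),
\[
8n\eps=\sum_{j=0}^n\rho\pi_j\le3\eps+3\eps(n-r)+17\eps r.
\]
Hence $r\ge(5n-3)/14\ge n/7$.

\paragraph{Every point fails for many choices.}
Fix $w$. We claim that $\gamma_k(w)>\eps$ for at least $n/7$ of the $nB$ choices of the Byzantine group. This is clear if $w$ fails for every choice. Otherwise, take $y$ as above for one successful choice. For each heavy $j$, let $b_j$ be given by~(\ref{eq:tie}).

Suppose that $w$ also succeeds when $(j,b_j)$ is Byzantine, with proximal point $y'$. Then $\|y-y'\|\le\eps/L$, so $-\psi'(y'_j)>\eps$. By~(\ref{eq:tie}) at $y'$, we have $b'h=\rho(y'_0-y'_j)$ for an honest group $(j,b')$. Honesty forces $b'\ne b_j$, and therefore
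\[
h\le|b'-b_j|\,h\le\sqrt2\,\rho\,\|y-y'\|\le\frac{\sqrt2\,\rho\eps}{L}<h.
\]
This contradiction proves the claim.

Since $\widehat w$ is independent of the Byzantine group, the failure probability is at least $1/(7B)$. Some fixed choice of the group therefore has failure probability at least $1/(7B)$. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}
The lower bounds follow from Theorem~\ref{thm:lower}, with $\beta=1/8$ for the expectation. For the upper bounds, we attain each term separately.
\begin{itemize}
\item The bound $G$ holds at every point, by Lemma~\ref{lem:prox}.
\item If $k\ge2f$, Theorem~\ref{thm:ret} with $\eps=Gf/k$ gives $O(Gf/k)$ in expectation and $O(Gf/(\beta k))$ with probability $1-\beta$. If $k<2f$, the bound $G$ already suffices.
\item If $k\ge8f$, Theorem~\ref{thm:sure} applies with $\eps^2=224L\Delta_\Phi f/k$. If $k<8f$, output $w_1$. The last part of Lemma~\ref{lem:prox} gives $\gamma_k(w_1)^2\le8L\Delta_\Phi/3$. \qed
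\end{itemize}

\section{Convex Analysis}
\subsection{Proof of Theorem~\ref{thm:rev}}
\paragraph{A small score suffices.}
At any node, at most $k$ modified reports exceed the score. Hence at most $k$ honest workers have a loss above the score plus $\eps/8$. It remains to show that some node has score at most $\Phi^*+7\eps/8$.

\paragraph{Some node has a small score.}
Consider the tree actually generated, whatever the Byzantine workers did. Call a node $(w,Z)$ reached by $t$ descents and $|Z|$ reversals \emph{good} if $Z\subseteq F$ and
\begin{equation}\label{eq:good}
\|w-w^*\|^2\le1-t\eta^2-|Z|(u/f)^2.
\end{equation}
The root is good. We show that every good node with score above $\Phi^*+7\eps/8$ has a good child. Since the tree is finite, this proves the claim.

At such a node, each honest $i\in V$ has $R_i(w)>R_i(w^*)+3\eps/4$. Convexity, accuracy and $\|w-w^*\|\le2$ give $\ip{g_i}{w-w^*}>\eps/2$. There are at least $k+1-f$ honest workers in $V$, so
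\[
\sum_{i\in V\cap H}\ip{g_i}{w-w^*}>2u.
\]
There are two cases.
\begin{itemize}
\item Suppose $\sum_{i\in V}\ip{g_i}{w-w^*}\ge u$. The average $\bar g$ over $V$ has $\ip{\bar g}{w-w^*}\ge\eta$ and $\|\bar g\|\le1$. The descent step reduces the squared distance by at least $\eta^2$.
\item Otherwise, the Byzantine terms sum to less than $-u$, so some $j\in V\cap F$ has $\ip{g_j}{w-w^*}<-u/f$. We have $j\notin Z$, because the gradients in $Z$ were set to zero. The reversal along $g_j$ reduces the squared distance by at least $(u/f)^2$, and $Z\cup\{j\}\subseteq F$.
\end{itemize}
Projection does not increase the distance to $w^*$, so in both cases the new pair satisfies~(\ref{eq:good}). The right side of~(\ref{eq:good}) is then nonnegative. Since $u/f\ge\eta$, the new pair has depth at most $T$. Its number of reversals is at most $(f/u)^2$ and at most $f$, hence at most $s$. It is therefore a node of the tree.

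\paragraph{Number of rounds.}
A node is determined by its depth and by at most $s$ pairs, each consisting of a time and a position in $V$. So there are at most $(T+1)(1+(k+1)T)^s$ nodes, each costing one round.

If $k\ge2f$, then~(\ref{eq:par}) gives $\eta\ge\eps/8$ and $u\ge k\eps/8$. Hence $T\le64\eps^{-2}$ and $s\le64\nu$. If $k>8f/\eps$, then $u>f$ and $s=0$. \qed

\subsection{Proof of Theorem~\ref{thm:comm}}
We use the set disjointness bound of \citet{ks} and \citet{razborov}. If Alice holds $X\subseteq[N]$ and Bob holds $Y\subseteq[N]$, then deciding whether $X\cap Y=\emptyset$ with error at most $1/3$ requires $\Omega(N)$ bits, even with shared randomness. Reserving one element for each player, we may assume that both sets are nonempty. We also use a standard random code.

\begin{lemma}[Code and tags]\label{lem:code}
Let $n,A\ge1$ be integers and $N=A2^n$. There are words $z^1,\dots,z^N\in[A]^n$ and unit vectors $t^1,\dots,t^N\in\R^p$, with $p=\lceil256A^2\ln N\rceil$, such that:
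\begin{enumerate}
\item For every $V\subseteq[n]\times[A]$ with $|V|\le nA/2048$, fewer than $A$ indices $l$ have $(j,z^l_j)\in V$ for at least $n/2$ values of $j$.
\item $|\ip{t^l}{t^{l'}}|\le1/(8A)$ whenever $l\ne l'$.
\end{enumerate}
\end{lemma}

\paragraph{Parameters.}
Let
\[
A=2^{13}\lceil k/f\rceil,\qquad n=\min\{f,\lfloor(2^{12}A\eps)^{-2}\rfloor\},\qquad r=\lfloor f/n\rfloor.
\]
If $k\le2^{-26}f/\eps$, then $n\ge1$, $n=\Omega(\nu)$, $r\ge f/(2n)$, and
\begin{equation}\label{eq:small}
A\eps\le\sqrt n\,A\eps\le2^{-12}.
\end{equation}
Write $w=(x,y)\in\R^{n\times A}\times\R^p$. The dimension is $O(A^2(n+\log A))=O(\eps^{-2}\log(1/\eps))$, and we pad with zero coordinates if $d$ is larger.

\paragraph{The instance.}
Let $x^l$ be the unit vector with entries $1/\sqrt n$ at the positions $(j,z^l_j)$, $j\in[n]$. Define the candidates $w^l=\frac12(x^l,t^l)\in\mathcal W$. For $X\subseteq[N]$, let
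\[
K_X=\operatorname{conv}\{w^l:l\in X\},\qquad R_X(w)=\tfrac14\operatorname{dist}(w,K_X)^2.
\]
The workers are as follows.
\begin{itemize}
\item For each $(j,b)\in[n]\times[A]$, a group of $r$ workers holds the linear loss $x_{j,b}$.
\item A group of $k+1$ workers holds $R_X$, and another group of $k+1$ workers holds $R_Y$.
\item All other workers hold the zero function.
\end{itemize}
The first two items use at most $Af+2(k+1)=O(k)$ workers. All losses are convex, $1$-smooth, $1$-Lipschitz and bounded by $1$ on $\mathcal W$.

Let $V(w)=\{(j,b):x_{j,b}>\eps\}$. Say that $w$ \emph{passes} if
\[
|V(w)|\le nA/2048,\qquad R_X(w)\le\eps,\qquad R_Y(w)\le\eps.
\]
Bob simulates the workers holding $R_Y$. Alice simulates the server and all other workers. Every simulated worker follows the protocol. Both players learn the output, so two more bits tell them whether it passes.

\paragraph{If the sets intersect, the output passes with probability at least $2/3$.}
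Let $l\in X\cap Y$. Declare the groups $(j,z^l_j)$, $j\in[n]$, to be Byzantine. They contain $nr\le f$ workers, and this declaration does not change the execution. Every honest loss vanishes at $w^l$, and $R_X\ge0$, so $\Phi^*=0$.

With probability at least $2/3$, the output $w$ is $(k,\eps)$-optimal. Then $R_X(w)\le\eps$ and $R_Y(w)\le\eps$, because each is held by $k+1$ honest workers. Moreover,
\[
|V(w)|\le\frac kr+n\le\frac{3kn}{f}\le\frac{nA}{2048}.
\]

\paragraph{If the sets are disjoint, no point passes.}
Suppose $w=(x,y)$ passes. There are points $(x^X,y^X)=\sum_{l\in X}\mu_lw^l\in K_X$ and $(x^Y,y^Y)\in K_Y$ within distance $2\sqrt\eps$ of $w$, where $\mu$ is a probability vector.

Let $e_l$ be the fraction of $j\in[n]$ with $(j,z^l_j)\notin V(w)$. Summing the entries of $x^X$ outside $V(w)$ and using Cauchy--Schwarz gives
\[
\frac{\sqrt n}{2}\sum_{l\in X}\mu_le_l=\sum_{(j,b)\notin V(w)}x^X_{j,b}\le nA\eps+2\sqrt{nA\eps}.
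\]
By~(\ref{eq:small}), $\sum_l\mu_le_l\le2\sqrt nA\eps+4\sqrt{A\eps}\le1/4$. Let $\Lambda=\{l\in X:e_l\le1/2\}$. Markov's inequality gives $\mu(\Lambda)\ge1/2$, and Lemma~\ref{lem:code} gives $|\Lambda|<A$.

Set $t=\sum_{l\in\Lambda}t^l$. By Lemma~\ref{lem:code}, $\ip{t}{t^l}$ is within $1/8$ of $1$ for $l\in\Lambda$, and within $1/8$ of $0$ otherwise. In particular, $\|t\|^2\le2A$. Since $\Lambda\cap Y=\emptyset$,
\[
\ip{t}{y^X}\ge\frac12\Big(\frac12-\frac18\Big)=\frac3{16},\qquad \ip{t}{y^Y}\le\frac1{16}.
\]
On the other hand, $\|y^X-y^Y\|\le4\sqrt\eps$, so~(\ref{eq:small}) gives $\ip{t}{y^X-y^Y}\le4\sqrt{2A\eps}<1/8$. This is a contradiction.

\medskip
The protocol, followed by two bits, therefore decides disjointness on $N=A2^n$ elements. Since $n=\Omega(\nu)$, the theorem follows. \qed

\section{Proof of Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:prox}}
Each $R_i+\frac L2\|\cdot\|^2$ is convex, and hence so is $\Phi^S+\frac L2\|\cdot\|^2$. The proximal objective is therefore $L$-strongly convex. Comparing its values at $y$ and $w$ gives
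\[
\Phi^S(y)+L\|y-w\|^2+\frac L2\|y-w\|^2\le\Phi^S(w),
\]
which is the last claim.

For an $L$-weakly convex function, the Moreau envelope with parameter $1/(2L)$ is differentiable, with gradient $2L(w-y)\in\partial\Phi^S(y)$~\citep{dd}. The subdifferential of a finite maximum of smooth functions is the convex hull of the gradients of the maximizers. \qed

\subsection{Proof of Lemma~\ref{lem:level}}
Suppose $i\in S\cap H$ has $R_i(w)\le\tau$. Since also $\|\nabla R_i(w)\|\le G$, neither truncation in~(\ref{eq:model}) increases the error of its report. By smoothness and $\sqrt{La}\,\|v\|\le2a+\frac L8\|v\|^2$,
\[
\big|\min\{\ell_i,\tau\}+\ip{\Pi_G(g_i)}{v}-R_i(w+v)\big|\le a+\sqrt{La}\,\|v\|+\frac L2\|v\|^2\le3a+\frac{5L}8\|v\|^2.
\]
This gives~(\ref{eq:sandwich}).

We now prove $R_i(w)\le\tau$ by induction. Initially, $R_i(w_1)\le\ell_i+a\le\tau$ for every active honest worker. Retirement preserves the claim. After a move, every honest worker that remains active has $R_i(w+v)\le M_i(v)\le\tau-a$, which is the new level.

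One of the $f+1$ largest initial reports is honest, so the initial level is at most $\Phi^H(w_1)+2a$. If at most $k$ workers are retired, then $S\cap H$ is admissible. After $J$ moves, Assumption~\ref{ass:gap} then gives
\[
\Phi^H(w_1)-\Delta_\Phi\le\Phi^{S\cap H}(w)\le\tau\le\Phi^H(w_1)+2a-Ja.
\]
Hence $J\le\Delta_\Phi/a+2$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}
The set $S\cap H$ is admissible. Let $y$ be its proximal point at $w$, and put $v=y-w$ and $\gamma=2L\|v\|$. By Lemma~\ref{lem:prox}, $\gamma_k(w)\le\gamma\le G$.

For $i\in S\cap H$, Lemmas~\ref{lem:prox} and~\ref{lem:level} give
\[
M_i(v)\le\tau-\frac{3L}2\|v\|^2+\frac{5L}4\|v\|^2+6a=\tau+6a-\frac{\gamma^2}{16L}.
\]
For $i\in S\cap F$, the truncations in~(\ref{eq:model}) and $\gamma\le G$ give
\[
M_i(v)\le\tau+3a+\frac{G\gamma}{2L}+\frac{5\gamma^2}{32L}\le\tau+6a-\frac{\gamma^2}{16L}+\frac{3G\gamma}{4L}.
\]
Averaging with the weights $q$ and using~(\ref{eq:block}), we obtain
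\[
\gamma^2<112La+12G\,q(F)\,\gamma=\eps^2+12G\,q(F)\,\gamma.
\]
This implies $\gamma\le\eps+12G\,q(F)$. \qed

\subsection{Proof of Lemma~\ref{lem:code}}
Draw the words independently and uniformly from $[A]^n$. Fix $V$ with $|V|\le nA/2048$, and let $Q$ count the $j$ with $(j,z_j)\in V$ for one random word $z$. Then $Q$ is a sum of independent indicators with mean $|V|/A\le n/2048$. Hence
\[
\Pr[Q\ge n/2]\le1024^{-n/2}\,\E[1024^Q]\le32^{-n}e^{n/2}\le16^{-n}.
\]
The probability that at least $A$ words have $Q\ge n/2$ is at most $\binom NA16^{-nA}\le(e\,8^{-n})^A$. There are at most $2^{nA}$ sets $V$, so the first property fails with probability at most $(e\,4^{-n})^A<1$.

Draw the tags independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, a given pair violates the second property with probability at most $2\exp(-p/(128A^2))\le2/N^2$. There are fewer than $N^2/2$ pairs, so suitable tags exist. \qed

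\end{document}
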